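# How Many Steps from Common to Special? The Price of Depth and Imbalance in Hierarchical Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized predictors can be built by adding a common factor, an attribute factor and a user factor, each with a sparsity penalty. Real populations have more levels than three, and their groups differ greatly in size. We ask how much accuracy this convex construction loses on an arbitrary hierarchy, and we determine the worst-case loss up to constants. Let $Q$ be the largest ratio between the amounts of data in two sibling groups. With well-conditioned features, the group Lasso on the factors attains the rate of best subset selection up to a factor $O(\sqrt Q)$. This holds at every depth, with no compatibility or identifiability condition on the factors. Conversely, every choice of convex penalties on the factor norms loses a factor of order $\sqrt Q$, already with three levels. Inserting auxiliary groups lowers the loss to order $\min\{L,\sqrt Q\}$ at depth $L$, and no insertion does better in the worst case. The analysis relates the risk to the energy of an optimal flow on the hierarchy. It also reveals a phase transition at exponent $2$ when the users' label counts follow a power law.

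## Introduction

Annotators disagree about visual attributes, and each of them supplies few labels. Yang et al. (2018) address both difficulties by writing the weight vector of user $j$ for attribute $i$ as $\theta+p^{(i)}+u^{(i,j)}$ and penalizing the three factors. The idea invites iteration. Attributes fall into families, and users fall into regions, communities and teams. Each such group could receive a factor of its own.

There are two reasons for caution. First, every new level adds redundancy, since a factor can be moved from a group to its subgroups without changing any prediction. Even with three levels, the restricted eigenvalue $\kappa_\theta$ of Yang et al. is zero as soon as $\theta$ and some $p^{(i)}$ use a common feature. Second, a large group may overrule its small siblings. Our goal is to find out what each of these effects costs.

Earlier analyses mostly control the redundancy by assumption. Gong, Ye and Zhang (2012) impose restricted eigenvalues on the components. Gu and Banerjee (2016) allow any number of components under structural coherence, and Asiaee et al. (2018) weaken that condition for two levels. Duan and Wang (2023) analyze a two-level version of the penalty used below. Yan and Bien (2021) use sums over ancestors to aggregate features along a tree, and obtain a slow rate that grows with the magnitude of the coefficients. Corillon, Smeekes and Wilms (2026) bound the error of tree aggregation under a compatibility-type condition. For total variation on trees observed at every vertex, the bounds of Ortelli and van de Geer (2018) depend on the distances between jumps.

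On the negative side, Candès and Plan (2009), Dalalyan, Hebiri and Lederer (2017), and Zhang, Wainwright and Jordan (2017) construct designs on which the Lasso, or more general separable penalties, miss the fast rate. Our lower bound uses their mechanism of a sparse signal that is expensive for the penalty. Tian, Li and Avella Medina (2026) give lower bounds for regularized multi-task learning under contamination. To our knowledge, no previous work gives a fast rate for arbitrary hierarchies without a condition on the factors, or identifies the size of the unavoidable loss.

Our contributions are as follows.

- We show that the energy of a flow determines the risk, for every hierarchy and every direction of the signal (Theorem 1).
- We bound this energy by $O(k\sqrt Q)$ for signals with $k$ factors, at any depth. A regrouping step improves the bound to $O(k\min\{L,\sqrt Q\})$ (Theorem 2).
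- We prove that both orders are optimal, whatever convex penalties are placed on the factor norms (Theorem 3).

## Methodology

We fix notation, define the estimator and the regrouping step, and then state the performance bounds. The proofs are in the Appendix.

### Notations

A *hierarchy* is a rooted tree whose leaves are the users $1,\dots,N$, with $N\ge2$. Every internal node has at least two children. We identify a node with the set of users below it.

User $j$ has a positive integer *mass* $n_j$, typically proportional to the number of labels. A set of users has mass $n_A=\sum_{j\in A}n_j$, and $M$ is the total mass. The *depth* $L$ is the largest number of edges from the root to a leaf. The *imbalance* $Q$ is the largest ratio $n_u/n_v$ over siblings $u,v$.

The Euclidean norm is $|\cdot|$. For $z,w\in(\mathbb R^d)^N$ put
$$\langle z,w\rangle=\sum_j n_jz_j^\top w_j,\qquad z(A)=\sum_{j\in A}n_jz_j .$$
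We call $z(A)$ the *flow* of $z$ through $A$. The norm of this inner product is $\|\cdot\|$, and $\|z\|_A$ is the norm of the restriction to $A$. By Cauchy–Schwarz,
$$|z(A)|\le\sqrt{n_A}\,\|z\|_A.\tag{1}$$
The letters $c,C,C_0,C_1$ denote positive absolute constants.

### Model Formulation

User $j$ provides $y_j=X_jw_j^*+\delta_j$, where $X_j$ is fixed and the noises $\delta_j\sim\mathcal N(0,\sigma^2I)$ are independent. We write $|Xw|^2=\sum_j|X_jw_j|^2$.

Each node $v$ carries a factor $a_v\in\mathbb R^d$, and a user adds the factors of all groups that contain them:
$$w_j=\sum_{v\ni j}a_v .\tag{2}$$
At depth two this is the decomposition of Yang et al. Let $k(w)$ be the least number of nonzero factors in a representation (2). Let $\Omega(w)$ be the least value of $\sum_v\sqrt{n_v}\,|a_v|$ over such representations. The estimator $\hat w$ solves
$$\min_w\ \tfrac12\sum_j|y_j-X_jw_j|^2+\lambda\,\Omega(w).\tag{3}$$
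This is a group Lasso on the factors with the usual column normalization.

**Proposition 1 (Flow Duality).** *Let $\mathcal K=\{z:|z(v)|\le\sqrt{n_v}\text{ for all nodes }v\}$. Then $\partial\Omega(w)$ is the set of maximizers of $\langle z,w\rangle$ over $\mathcal K$. Suppose that $w$ has a representation supported on a set $S$ of nodes. If $z\in\partial\Omega(w)$, and $z'\in\mathcal K$ has the same flows as $z$ on $S$, then $z'\in\partial\Omega(w)$.*

The *energy* of $w$ is
$$\mathcal E(w)=\min\{\|z\|^2:z\in\partial\Omega(w)\}.$$

### Regrouping Method

Adding groups to a hierarchy cannot increase $k(w)$. We add them by the merging rule of Huffman (1952).

> **Algorithm 1.** While some node has more than two children, place its two lightest children under a new node. Then solve (3) on the resulting hierarchy.

To measure the effect, call the siblings of a node $y$ and the siblings of its ancestors the *side groups* of $y$. The *index* $q$ of a hierarchy is the least positive integer such that every node $y$ has at most $q$ side groups of mass below $n_y/q^2$.

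**Proposition 2 (Index).** *Every hierarchy has $q\le\lceil\sqrt Q\rceil$. The hierarchy produced by Algorithm 1 has $q\le2\min\{L,\sqrt Q\}$, where $L$ and $Q$ refer to the input.*

### Theoretical Analysis

Our assumption concerns each user separately and does not involve the hierarchy.

**Assumption 1.** For some $\kappa>0$ and all $j$, we have $\kappa n_jI\preceq X_j^\top X_j\preceq n_jI$.

We call the design *orthogonal* if $\kappa=1$. Our benchmark is
$$R_k=\sigma^2k(d+\log M).$$
Best subset selection over the factors has risk $O(R_k)$ when $k(w^*)\le k$ (Birgé and Massart 2001). For orthogonal designs and $k\le N/2$, the minimax risk is at least $c\sigma^2k(d+\log(N/k))$ (Lounici et al. 2011).

**Theorem 1 (Risk and Energy).** *Let Assumption 1 hold and $\lambda\ge C_0\sigma\sqrt{d+\log M}$. For every $w^*$ and every $w\ne0$,*
$$\mathbb E|X(\hat w-w^*)|^2\le|X(w-w^*)|^2+\frac C\kappa\Big(\lambda^2\mathcal E(w)+R_{k(w)}\Big).$$
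*Conversely, for an orthogonal design, any $\lambda>0$ and $w^*=tw$,*
$$\liminf_{t\to\infty}\mathbb E|X(\hat w-w^*)|^2\ge\lambda^2\mathcal E(w).$$

**Theorem 2 (Performance Bounds).** *On a hierarchy of index $q$, every $w$ satisfies $\mathcal E(w)\le32\,q\,k(w)$. Consequently, if Assumption 1 holds, $\lambda=C_0\sigma\sqrt{d+\log M}$, $k\ge1$ and $k(w^*)\le k$, then*
$$\mathbb E|X(\hat w-w^*)|^2\le\frac{CR_k}{\kappa}\times\begin{cases}\sqrt Q&\text{for the estimator (3)},\\ \min\{L,\sqrt Q\}&\text{for Algorithm 1}.\end{cases}$$

For the lower bound we use two hierarchies. In both, the root has $B$ children, called attributes. Each attribute contains one heavy user of mass $r^2$ and $r$ light users of mass $1$.

- In the *star*, these users are the children of the attribute. Then $L=2$ and $Q=r^2$.
- In the *comb*, each attribute is a binary tree, built from the heavy user by attaching the light users one at a time. Then $L=r+1$ and $Q=r^2+r-1$.

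Let $V_0$ be the set of nodes strictly below the attributes. We allow any penalty
$$\operatorname{pen}(a)=\sum_{v\in V_0}\psi_v(|a_v|)+\Psi\big((a_v)_{v\notin V_0}\big),\tag{4}$$
where the $\psi_v$ and $\Psi$ are finite, convex, nonnegative and zero at zero. They may depend on the hierarchy, $k$ and $\sigma$, but not on the labels.

**Theorem 3 (Lower Bounds).** *Let $d,r\ge1$, $k\ge2$ and $B\ge(kr)^2$. Take the star or the comb with an orthogonal design, and insert any groups above the attributes. If $\hat w$ comes from minimizing the squared loss plus a penalty (4), then*
$$\sup_{k(w^*)\le k}\mathbb E|X(\hat w-w^*)|^2\ge c\,r\,R_k .$$

**Remark 1.** Consider hierarchies of depth at most $L$ and imbalance at most $Q$, where $L\ge2$. The star with $r=\lfloor\sqrt Q\rfloor$ shows that the first bound of Theorem 2 is optimal.

The attributes of a comb are binary, so new groups can only be inserted above them. The comb with $r=\max\{1,\min(L-1,\lfloor\sqrt{Q/2}\rfloor)\}$ therefore shows that the second bound is optimal over all insertions.

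The class (4) includes arbitrary group Lasso weights, ridge and elastic net penalties, and unpenalized factors. On the star it includes the program of Yang et al. with any tuning. Unequal user masses are not essential. The proof is unchanged if each heavy user is replaced by a group of $r^2$ users of mass $1$.

With an entrywise penalty, users may have fewer labels than features. Write $w^l$ for the scalar signal formed by feature $l$.

**Corollary 1 (Entrywise Penalty).** *Replace $|a_v|$ by $|a_v|_1$ in (3). Let $F$ be the set of features used by $w^*\neq0$, let $k=\sum_lk(w^{*l})$, and let $0<p<1$. In place of Assumption 1, suppose that the columns of each $X_j$ have norm at most $\sqrt{n_j}$, and that*
$$\sqrt\kappa\,|b_F|\le|X_jb|/\sqrt{n_j}+\mu|b_{F^c}|_1\quad\text{for all }j\text{ and }b\in\mathbb R^d .$$
*If $\lambda\ge C\sigma\sqrt{\log(dM/p)}$ and $\mu^2qk\le c\kappa$, then $|X(\hat w-w^*)|^2\le C\lambda^2qk/\kappa$ with probability at least $1-p$.*

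For standard Gaussian features, rescaled by a constant, these design conditions hold with high probability once each user has $C(qk\log d+\log N)$ labels (Raskutti, Wainwright and Yu 2010).

## Example

Label counts in crowdsourcing are often very skewed. Theorem 1 locates the point at which skewness becomes harmful.

**Corollary 2 (Power-Law Label Counts).** *Let all users be children of the root, with $n_j=\lceil(N/j)^\alpha\rceil$.*

1. *If $0<\alpha<2$, then $\mathcal E(w)\le C_\alpha k(w)$ for every $w$.*
2. *If $\alpha>2$, some $w$ has $k(w)\le C_\alpha$ and $\mathcal E(w)\ge N-C_\alpha$.*

Take an orthogonal design and the tuning of Theorem 2. Below exponent $2$, the estimator (3) has risk $O(R_k)$. Above it, a bounded number of biased users can push the risk to at least $c\sigma^2dN$, the cost of fitting every user separately. Algorithm 1 has risk $O(R_k)$ for every $\alpha$.

## Conclusion

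A common-to-special decomposition can have any number of levels at no cost in rate, provided that sibling groups hold comparable amounts of data. Imbalance costs a factor $\sqrt Q$. Regrouping reduces this to $\min\{L,\sqrt Q\}$, which is a constant for three-level models.

Our upper bounds treat penalties that act on one factor at a time, so they do not cover the coupling across attributes used by Yang et al. Our lower bounds concern fixed convex penalties on the factors. They do not apply to nonconvex penalties, data-dependent weights, or methods that discard the given groups.

## References

- Amelunxen, D.; Lotz, M.; McCoy, M.; and Tropp, J. 2014. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*.
- Asiaee, A.; Oymak, S.; Coombes, K.; and Banerjee, A. 2018. High dimensional data enrichment: interpretable, fast, and data-efficient. arXiv:1806.04047.
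- Birgé, L., and Massart, P. 2001. Gaussian model selection. *J. Eur. Math. Soc.*
- Candès, E., and Plan, Y. 2009. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*
- Corillon, M.; Smeekes, S.; and Wilms, I. 2026. Sparse tree-based aggregation for time series regressions. arXiv:2606.03665.
- Dalalyan, A.; Hebiri, M.; and Lederer, J. 2017. On the prediction performance of the Lasso. *Bernoulli*.
- Duan, Y., and Wang, K. 2023. Adaptive and robust multi-task learning. *Ann. Statist.*
- Gong, P.; Ye, J.; and Zhang, C. 2012. Robust multi-task feature learning. *KDD*.
- Gu, Q., and Banerjee, A. 2016. High dimensional structured superposition models. *NIPS*.
- Guntuboyina, A.; Lieu, D.; Chatterjee, S.; and Sen, B. 2020. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.*
- Huffman, D. 1952. A method for the construction of minimum-redundancy codes. *Proc. IRE*.
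- Lounici, K.; Pontil, M.; van de Geer, S.; and Tsybakov, A. 2011. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*
- Ortelli, F., and van de Geer, S. 2018. On the total variation regularized estimator over a class of tree graphs. *Electron. J. Stat.*
- Oymak, S., and Hassibi, B. 2016. Sharp MSE bounds for proximal denoising. *Found. Comput. Math.*
- Raskutti, G.; Wainwright, M.; and Yu, B. 2010. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*.
- Tian, Y.; Li, M.; and Avella Medina, M. 2026. Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.
- Yan, X., and Bien, J. 2021. Rare feature selection in high dimensions. *JASA*.
- Yang, Z.; Xu, Q.; Cao, X.; and Huang, Q. 2018. From common to special: when multi-attribute learning meets personalized opinions. *AAAI*. arXiv:1711.06867.
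- Zhang, Y.; Wainwright, M.; and Jordan, M. 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*

## Appendix

### Proof of Propositions

**Proof of Proposition 1.** Every representation (2) satisfies $\langle z,w\rangle=\sum_vz(v)^\top a_v$. Hence the dual norm of $\Omega$ is $\max_v|z(v)|/\sqrt{n_v}$, which gives the first claim. The same identity shows that $\langle z,w\rangle$ depends only on the flows on $S$. ∎

**Proof of Proposition 2.** A side group of $y$ is a sibling of a node containing $y$, so its mass is at least $n_y/Q$. This proves the first claim.

Algorithm 1 produces a binary tree. When it creates a node $x$ from the two lightest children, every other child has mass at least $n_x/2$. The final sibling of $x$ is a union of such children, so it also has mass at least $n_x/2$. The final sibling of an original node contains one of its original siblings. The new imbalance is thus at most $\max\{2,Q\}$, and $q\le2\sqrt Q$.

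Moreover, a side group of $y$ with mass below $n_y/4$ must be the sibling of an original node containing $y$. There are at most $L$ of these, so $q\le\max\{2,L\}$. ∎

### Proof of the Main Results

Both lemmas below cut the tree into pieces in the following way.

Let $S$ be a nonempty set of nodes. Its *skeleton* consists of $S$ and all ancestors of its nodes. A *marking* is a set of skeleton nodes that contains the root, $S$, and every node with at least two children in the skeleton. The smallest marking has at most $2|S|$ nodes.

An unmarked skeleton node has exactly one child in the skeleton. The unmarked skeleton nodes therefore form maximal *chains* $x_1\subset\dots\subset x_\ell$, each directly above a marked node $x_0$. We put $U_i=x_i\setminus x_0$.

A *piece* is a marked node or a chain. There are at most twice as many pieces as marked nodes. Each piece has the following parts.

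- Its *top* is its highest node.
- Its *feet* are the skeleton nodes outside the piece whose parent lies in the piece. Each foot is the top of another piece, and a chain has the single foot $x_0$.
- Its *hanging groups* are the children of its nodes that lie outside the skeleton. A marked user counts as its own hanging group.
- Its *user set* $A$ is the union of its hanging groups. For a chain, $A=U_\ell$.

The user sets partition the users. Every top, and hence every marked node, is a union of user sets. Every node outside the skeleton lies within one hanging group. Empty user sets need no treatment below.

**Lemma 1 (Rerouting).** *Let $z\in\mathcal K$, and consider a piece with user set $A$ and feet $y_1,\dots,y_b$. One can change $z$ on $A$, keeping $z(A)$ and staying in $\mathcal K$, to achieve either of the following.*

1. *$\|z\|_A^2$ is at most the number of hanging groups.*
2. *$\|z\|_A^2\le|J|+1$, where $J$ is any set of hanging groups of mass at most $n_A/4$ each, such that $\sum_{u\in J}\sqrt{n_u}\ge4\sum_i\sqrt{n_{y_i}}$.*

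*Proof.* We choose a flow $g_u$ with $|g_u|\le\sqrt{n_u}$ for each hanging group $u$, and set $z_j=g_u/n_u$ on $u$. A node $v\subseteq u$ then has flow of norm at most $n_v/\sqrt{n_u}\le\sqrt{n_v}$. Also $\|z\|_u^2=|g_u|^2/n_u\le1$. If $\sum_ug_u=z(A)$, the only other flows that can change are those at the nodes of the chain, when the piece is a chain. The choice $g_u=z(u)$ changes none of them and proves (i).

For (ii), let $x$ be the top, $m=n_A$ and $n'=n_x-m=\sum_in_{y_i}$. Put
$$f'=\sqrt{n'/n_x}\;z(x),\qquad f=z(x)-f',\qquad f''=f'-\sum_iz(y_i).$$
Then $f+f''=z(A)$, and
$$|f'|\le\sqrt{n'},\qquad|f|\le\sqrt{n_x}-\sqrt{n'}\le\sqrt m,\qquad|f''|\le2\sum_i\sqrt{n_{y_i}} .$$
Define
$$g_u=\frac{n_u}{m}f+\mathbf 1_{\{u\in J\}}\frac{\sqrt{n_u}}{\sum_{u'\in J}\sqrt{n_{u'}}}\,f''.$$
If $J$ is empty, then $b=0$ and $f''=0$. In all cases $\sum_ug_u=z(A)$.

The first term of $g_u$ has norm at most $n_u/\sqrt m\le\sqrt{n_u}$. For $u\in J$, each of the two terms has norm at most $\sqrt{n_u}/2$. So $|g_u|\le\sqrt{n_u}$ for all $u$. The groups outside $J$ contribute at most $|f|^2/m\le1$ to $\|z\|_A^2$, and those in $J$ contribute at most $|J|$.

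Finally, suppose that the piece is a chain, so that $n'=n_{x_0}$. With $s=n_{U_i}/m$ and some $t\in[0,1]$, the new flow through $x_i$ is $sf+tf'+(1-t)z(x_0)$. By concavity of the square root, its norm is at most
$$s(\sqrt{n_x}-\sqrt{n'})+\sqrt{n'}\le\sqrt{n'+sm}=\sqrt{n_{x_i}}.\qquad∎$$

The next lemma bounds the distance from the noise to the subdifferential. The link between this distance and the risk is from Oymak and Hassibi (2016). Monotone cones play a similar role in the analysis of total variation by Guntuboyina et al. (2020). We use one published fact: the projection of a standard Gaussian vector onto $\{x\in\mathbb R^m:x_1\ge\dots\ge x_m\}$ has expected squared norm $\sum_{i\le m}1/i$ (Amelunxen et al. 2014).

**Lemma 2 (Noise).** *Let $\xi_1,\dots,\xi_N$ be independent centered Gaussian vectors with $\operatorname{Cov}(\xi_j)\preceq\sigma^2I/n_j$. If $w\ne0$ and $\lambda\ge C_0\sigma\sqrt{d+\log M}$, then*
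$$\mathbb E\operatorname{dist}^2\big(\xi,\lambda\,\partial\Omega(w)\big)\le C\big(\lambda^2\mathcal E(w)+R_{k(w)}\big).$$

*Proof.* The squared distance is convex in $\xi$. By adding independent noise and applying Jensen's inequality, we may assume $\operatorname{Cov}(\xi_j)=\sigma^2I/n_j$.

Write $k=k(w)$ and $\mathcal E=\mathcal E(w)$. Let $\varepsilon=1/72$ and $\eta=C_1\sigma\sqrt{d+\log M}$, and take $C_0=C_1/\varepsilon$, so that $\eta\le\varepsilon\lambda$. Fix $z\in\lambda\,\partial\Omega(w)$ with $\|z\|^2=\lambda^2\mathcal E$. We construct $h$ close to $\xi$ such that $z+h\in\lambda\,\partial\Omega(w)$.

*Step 1: a deterministic marking.* Call $v$ *critical* if $|z(v)|>\lambda\sqrt{n_v}/2$. The minimal critical nodes are disjoint, and each has $\|z\|_v^2>\lambda^2/4$ by (1). So there are at most $4\mathcal E$ of them. Let $S$ consist of these nodes and the support of a sparsest representation of $w$. Its skeleton contains every critical node. Start from the smallest marking and enlarge it twice.

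First, scan each chain upward, adding up $\|z\|_u^2$ over the hanging groups $u$ of each node. When the sum exceeds $\varepsilon^2\lambda^2$, mark the current node and restart above it. This adds at most $\mathcal E/\varepsilon^2$ marks.

Second, in each resulting chain that contains a critical node, mark the parent of its highest critical node. This at most doubles the number of marks.

There are now at most $C(k+\mathcal E)$ pieces. Every chain satisfies $\|z\|_A\le\varepsilon\lambda$. If a chain contains a critical node, then its top is critical, and we call the chain critical.

*Step 2: the construction.* On each user set $A$, let $m=n_A$ and $\xi^\circ=\xi-\xi(A)/m$. Unless the piece is a critical chain, set $h=\xi^\circ$ on $A$.

For a critical chain, let $f_0=z(x_0)$ and $f_1=z(x_\ell)$. Then $|f_1|>\lambda\sqrt m/2$, and $|f_1-f_0|\le\varepsilon\lambda\sqrt m$ by (1). Hence, with $e_s=f_s/|f_s|$ for $s=0,1$,
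$$|f_0|,|f_1|\ge\lambda\sqrt m/3,\qquad e_0^\top e_1>0.\tag{5}$$

Let $\mathcal C$ be the cone of scalar functions on $A$ that are constant on each block $U_i\setminus U_{i-1}$ and nonincreasing in $i$. Let $\varphi_s$ be the projection of $e_s^\top\xi^\circ$ onto $\mathcal C$. The residual of this projection lies in the polar cone, and $\mathcal C$ contains $\pm\mathbf 1_A$ and every $\mathbf 1_{U_i}$. Therefore
$$\varphi_s(A)=0,\qquad\varphi_s(U_i)\ge e_s^\top\xi^\circ(U_i),\qquad\varphi_s(U_i)\ge0.\tag{6}$$
The last inequality holds because $\varphi_s$ is nonincreasing with total zero.

Put $m_i=\min\{n_{U_i},m-n_{U_i}\}$. Let $\rho$ be the scalar function, constant on blocks, with $\rho(U_i)=\eta m_i/\sqrt m$. Its values are at most $\eta/\sqrt m$ in absolute value, so $\|\rho\|_A\le\eta$. Also $\rho(A)=0$. On a critical chain, set
$$h=\xi^\circ-(\varphi_0+\rho)e_0-(\varphi_1+\rho)e_1 .$$
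For every piece we now have $h(A)=0$.

*Step 3: a good event.* Consider the event on which both of the following hold.

- We have $|\xi(U)|\le\eta\sqrt{n_U}$ whenever $U$ is a node, a user set, or a set $U_i$ or $A\setminus U_i$ of a chain.
- We have $\|\varphi_s\|_A\le\eta$ for every critical chain and $s=0,1$.

These are $O(M)$ conditions. Each $\xi(U)/\sqrt{n_U}$ has law $\mathcal N(0,\sigma^2I_d)$. Repeating the value of user $j$ exactly $n_j$ times embeds $\mathcal C$ isometrically in the monotone cone of $\mathbb R^m$. Since $\mathcal C$ contains the constants, centering only shortens the projection. Thus $\mathbb E\|\varphi_s\|_A^2\le\sigma^2(1+\log M)$. By Gaussian concentration and a union bound, the event has probability at least $1/2$ if $C_1$ is large.

On this event $\|h-\xi\|_A\le5\eta$ for every piece. By (1), each listed set $U\subseteq A$ satisfies $|h(U)|\le6\eta\sqrt{n_U}$. Since $h(A)=0$, we also get $|h(U_i)|\le6\eta\sqrt{m_i}$.

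*Step 4: feasibility.* We check that $z+h\in\lambda\mathcal K$ on the good event. At a marked node the flow of $h$ is zero. At a chain node, $h(x_i)=h(U_i)$. Every other node lies within one user set. Hence $|h(v)|\le6\eta\sqrt{n_v}\le\lambda\sqrt{n_v}/2$ for all $v$. This settles all marked nodes and all noncritical nodes.

It remains to treat a node $x_i$ of a critical chain. Take $s=0$ if $n_{U_i}\le m/2$, and $s=1$ otherwise. By (1), $|z(x_i)-f_s|\le\varepsilon\lambda\sqrt{m_i}$. By (5) and (6), $e_s^\top h(U_i)\le-\rho(U_i)$, so $f_s^\top h(U_i)\le-\lambda\eta m_i/3$. It follows that
$$|z(x_i)+h(U_i)|^2-|z(x_i)|^2\le m_i\Big(-\tfrac23\lambda\eta+12\varepsilon\lambda\eta+36\eta^2\Big)\le0 .$$

So $z+h\in\lambda\mathcal K$. The flow of $h$ vanishes on $S$, and Proposition 1 gives $z+h\in\lambda\,\partial\Omega(w)$. With probability at least $1/2$, therefore,
$$\operatorname{dist}\big(\xi,\lambda\,\partial\Omega(w)\big)\le\|z\|+\|h-\xi\|\le\lambda\sqrt{\mathcal E}+C\eta\sqrt{k+\mathcal E}.$$
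The distance is $1$-Lipschitz in $\xi$. Gaussian concentration about its median completes the proof. ∎

**Proof of Theorem 1.** Let $\xi_j=X_j^\top\delta_j/n_j$, which satisfies the hypothesis of Lemma 2. By optimality, the vectors $\hat z_j=X_j^\top(y_j-X_j\hat w_j)/n_j$ form an element of $\lambda\,\partial\Omega(\hat w)$. For any $z\in\lambda\,\partial\Omega(w)$, monotonicity of the subdifferential gives $\langle\hat z-z,\hat w-w\rangle\ge0$. Expanding,
$$|X(\hat w-w^*)|^2+|X(\hat w-w)|^2-|X(w-w^*)|^2\le2\langle\xi-z,\hat w-w\rangle\le\frac{\|\xi-z\|^2}{\kappa}+|X(\hat w-w)|^2 .$$
Minimizing over $z$ and applying Lemma 2 proves the upper bound.

For the converse, orthogonality gives $\hat w-tw=\xi-\hat z$, where $\hat z$ lies in the compact set $\lambda\mathcal K$. So $\hat w/t\to w$ for each fixed $\xi$. Since $\hat z\in\lambda\,\partial\Omega(\hat w/t)$, all limit points of $\hat z$ lie in $\lambda\,\partial\Omega(w)$. Fatou's lemma and Jensen's inequality yield
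$$\liminf_{t\to\infty}\mathbb E\|\hat w-tw\|^2\ge\mathbb E\operatorname{dist}^2\big(\xi,\lambda\,\partial\Omega(w)\big)\ge\lambda^2\mathcal E(w).\qquad∎$$

**Proof of Theorem 2.** Since $\mathcal E(0)=0$, let $w\ne0$. Take the support $S$ of a sparsest representation, with its smallest marking. There are at most $4k(w)$ pieces, and fewer feet than pieces in total. Start from any $z\in\partial\Omega(w)$, and consider a piece with $b$ feet.

- If $b=0$, apply Lemma 1(ii) with $J=\emptyset$.
- If $b\ge1$ and there are fewer than $4bq+q+3$ hanging groups, apply Lemma 1(i).
- Otherwise, let $y$ be the heaviest foot. All hanging groups are side groups of $y$, so at most $q$ of them have mass below $n_y/q^2$. At most three have mass above $n_A/4$. Any $4bq$ of the others form a set $J$ with $\sum_{u\in J}\sqrt{n_u}\ge4b\sqrt{n_y}$, and Lemma 1(ii) applies.

In each case $\|z\|_A^2\le4bq+q+3$. The flows on $S$ are unchanged, so the new $z$ lies in $\partial\Omega(w)$. Summing over the pieces,
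$$\mathcal E(w)\le4k(w)(5q+3)\le32\,q\,k(w).$$
The risk bounds follow from Proposition 2 and Theorem 1 with $w=w^*$. If $w^*=0$, let $w$ be a single factor tending to zero. ∎

**Proof of Theorem 3.** We may normalize the loss as in (3). Let $\hat a$ be the fitted factors, $\xi_j=X_j^\top\delta_j/n_j$, $\Delta=\hat w-w^*$ and $\hat z=\xi-\Delta$. The risk is $\mathbb E\|\Delta\|^2$. By optimality, $(\hat z(v))_v$ is a subgradient of the penalty at $\hat a$. Put $\Lambda_v=\lim_{x\to\infty}\psi_v(x)/x\in[0,\infty]$. Then
$$|\hat z(v)|\le\Lambda_v\quad(v\in V_0),\qquad\operatorname{pen}(\hat a)\le\langle\hat z,\hat w\rangle.\tag{7}$$

Let $\tau^2=\sigma^2(d+\log B)/16$. Since $M\le2B^2$, it suffices to prove a lower bound of $ckr\tau^2$. Call an attribute *weak* if some node $v\in V_0$ below it has $\Lambda_v\le\tau\sqrt{n_v}$.

*Case 1: at least $B/2$ attributes are weak.* Take $w^*=0$, and choose one such node in each weak attribute. These nodes are disjoint. By (1) and (7),
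$$\|\Delta\|_v\ge\big(|\xi(v)|/\sqrt{n_v}-\tau\big)_+ .$$
The right side is at least $\tau$ with probability $\mathbb P(\chi_d^2\ge(d+\log B)/4)$. If $\log B\le d$, this probability is at least $\mathbb P(\chi_d^2\ge d/2)\ge1/12$ by the Paley–Zygmund inequality. Otherwise it is at least $\mathbb P(\chi_1^2\ge\frac12\log B)\ge cB^{-1/2}$. The risk is therefore at least $c\sqrt B\,\tau^2\ge ckr\tau^2$.

*Case 2: fewer than $B/2$ attributes are weak.* Choose $\lfloor k/2\rfloor$ attributes that are not weak, and a unit vector $e$. Let $w_j=e$ on their light users, and $w_j=0$ elsewhere. Each chosen attribute needs two factors, $e$ at the attribute and $-e$ at its heavy user. So $k(w)\le k$.

Define $z^\circ$ by giving flow $\tau e$ to each of these light users and flow $-r\tau e$ to each of the corresponding heavy users. All other users get zero. The flow of $z^\circ$ vanishes except at nodes $v\in V_0$ below the chosen attributes. At those nodes $|z^\circ(v)|\le\tau\sqrt{n_v}<\Lambda_v$, so $\psi_v(x)-|z^\circ(v)|x$ is bounded below on $[0,\infty)$. Hence there is a finite constant $K$, independent of the data, with
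$$\operatorname{pen}(\hat a)\ge\langle z^\circ,\hat w\rangle-K.$$

Take $w^*=tw$. Together with (7), this gives $\langle\xi-z^\circ-\Delta,\ tw+\Delta\rangle\ge-K$. Since $\langle\xi-z^\circ-\Delta,\Delta\rangle\le\|\xi-z^\circ\|^2/4$, we obtain
$$\|\Delta\|\,\|w\|\ge-\langle\Delta,w\rangle\ge\langle z^\circ-\xi,w\rangle-\frac{K+\|\xi-z^\circ\|^2/4}{t}.$$
Taking expectations and letting $t\to\infty$,
$$\liminf_{t\to\infty}\mathbb E\|\Delta\|^2\ge\frac{\langle z^\circ,w\rangle^2}{\|w\|^2}=r\lfloor k/2\rfloor\,\tau^2.\qquad∎$$

**Proof of Corollary 1.** The penalty is $\lambda\sum_l\Omega(w^l)$. Define $\xi$ and $\Delta$ as above. For $l\in F$, let $D_l=\operatorname{dist}(\xi^l,\lambda\,\partial\Omega(w^{*l}))$. Lemma 2 in dimension one and Theorem 2 give $\mathbb ED_l^2\le C\lambda^2q\,k(w^{*l})$. By Gaussian concentration and a union bound, with probability at least $1-p$,
$$D^2:=\sum_{l\in F}D_l^2\le C\lambda^2qk,\qquad\xi^l\in\tfrac\lambda2\mathcal K\ \text{ for all }l\notin F .$$

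Let $G=\sum_{l\notin F}\Omega(\Delta^l)$. Optimality and the subgradient inequality give
$$|X\Delta|^2\le\langle\xi,\Delta\rangle+\lambda\sum_l\big(\Omega(w^{*l})-\Omega(\hat w^l)\big)\le D\|\Delta_F\|-\tfrac\lambda2G .$$
The triangle inequality gives $\|\cdot\|\le\Omega$. The design condition and Minkowski's inequality then give $\sqrt\kappa\,\|\Delta_F\|\le|X\Delta|+\mu G$. Our hypothesis on $\mu$ ensures $D\mu/\sqrt\kappa\le\lambda/2$. Hence $|X\Delta|\le D/\sqrt\kappa$. ∎

**Proof of Corollary 2.** Note that $(N/j)^{\alpha/2}\le\sqrt{n_j}\le\sqrt2\,(N/j)^{\alpha/2}$.

For (i), let $k=k(w)\ge1$ and proceed as in the proof of Theorem 2. The pieces are the root and at most $k$ users, and each of these users contributes at most $1$. Let $H$ be a large integer depending only on $\alpha$. If $N<Hk$, apply Lemma 1(i) to the root.

Otherwise, let $J$ consist of the first $Hk$ users, without the feet and without the at most three hanging users of mass above $n_A/4$. Then
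$$\sum_{u\in J}\sqrt{n_u}\ge(H-4)H^{-\alpha/2}N^{\alpha/2}k^{1-\alpha/2},\qquad\sum_i\sqrt{n_{y_i}}\le\frac{\sqrt2}{1-\alpha/2}\,N^{\alpha/2}k^{1-\alpha/2}.$$
Since $\alpha<2$, Lemma 1(ii) applies when $H$ is large. In both cases $\mathcal E(w)\le(H+2)k$.

For (ii), choose $k_0$ with $\sqrt2\sum_{j>k_0}j^{-\alpha/2}\le1$, so that $\sum_{j>k_0}\sqrt{n_j}\le\sqrt{n_1}$. Let $w_j=e$ for $j>k_0$ and $w_j=0$ otherwise, where $e$ is a unit vector. Then $k(w)\le k_0+1$.

Every $z\in\mathcal K$ satisfies $\langle z,w\rangle\le\sum_{j>k_0}\sqrt{n_j}$. Equality is attained by giving flow $\sqrt{n_j}\,e$ to each user $j>k_0$ and cancelling the total at user $1$. Hence every maximizer has flow $\sqrt{n_j}\,e$ at each $j>k_0$, and $\mathcal E(w)\ge N-k_0$. ∎
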